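# When Can Agents Reason Their Way Out of Majority Illusions? A Threshold at Degree √n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who take the majority among their friends for the majority in society can be collectively wrong. We ask whether better reasoning can prevent this. Each of $n$ agents may use any function of the opinions in its neighborhood to assign a probability to each of two opinions being the global majority. The benchmark is self-projection, in which everyone bets on their own opinion. Consider networks in which a vanishing proportion of pairs of agents are within distance two, such as those of maximum degree $o(\sqrt n)$. We show that on such networks, for large $n$, every rule that beats self-projection by a fixed amount on even one opinion profile has another profile on which the average forecast favors the minority. The order $\sqrt n$ is sharp: degree $2\sqrt n$ permits a constant improvement with no such failure. We also construct networks of degree $n^{1/2+o(1)}$ on which the average forecast always favors the true majority, and has accuracy $1-o(1)$ whenever the majority leads by a fixed fraction. The constructions use fractional forecasts, whereas the impossibility theorem also covers definite guesses.

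**Keywords:** majority illusion, social networks, local inference, impossibility theorems.

## 1 Introduction

Most of what people know about public opinion comes from the few people they talk to. This sample can mislead. An agent is under *majority illusion* when the opinion that prevails among its neighbors is the global minority [1]. Venema-Los, Christoff and Grossi [2] proved that rewiring cannot remove the problem. Every network has a distribution of opinions under which most agents misjudge the majority, provided that a mismatch involving a tie counts as a misjudgment.

That theorem concerns one way of reasoning, namely counting one's friends. An agent might instead discount popular friends, take its own opinion into account, use its knowledge of the network, or hedge when the evidence is weak. Is the illusion a defect of naive counting, or a price that every useful way of reasoning must pay?

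There is a trivial escape. If all agents ignore their friends and guess that their own opinion is the majority, then most of them are always right. We call this rule *self-projection*. It learns nothing: when 70% of the agents agree, the other 30% still guess wrong. We would like a rule that is as safe as self-projection and more accurate. This paper determines how large the agents' circles must be for such a rule to exist.

**Related work.** Majority illusions were introduced in [1]. Their detection and elimination are studied algorithmically in [3, 4, 5], and the graphs that allow them are studied in [2]. The closest recent result is [6, Theorem 3.1]. It shows that, when a vanishing proportion of pairs of agents are within distance two, independent biased opinions are unlikely to put most agents under illusion. All these works fix the agents' rule to be the local majority. Neighborhood expectation polls [7] collect fractional local estimates, and are analyzed through their mean squared error.

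Two other lines of work are relevant. Two-state cellular automata on rings cannot classify density perfectly [8], and a perfect classifier would have to conserve density [9]. In circuit complexity, majority is hard to compose from gates of small fan-in [10, 11]. Our warm-up, Proposition 1, is a pivot argument in the spirit of [9, 10]. Our main construction uses the idea of double samplers [12], and the expansion of Cayley graphs generated by rank-one matrices, which also appear in [13].

**Contribution and outline.** Let $\rho$ be the proportion of pairs of agents within distance two. This is the parameter under which [6] finds illusions *unlikely*. In Section 3 we prove that small $\rho$ also makes them *unavoidable*, for every rule that improves on self-projection. If a rule improves accuracy by $\varepsilon\ge 4000\rho^{2/5}$ on a single profile, then its average forecast favors the minority on another (Theorem 1). For fixed $\varepsilon$ and bounded degree, both the true lead and the mistaken lead can be made linear in $n$. The rule need not be anonymous, monotone or symmetric between the opinions, and ties are not counted as errors.

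In Section 4 we show that the barrier disappears at degree $\sqrt n$ for fractional forecasts on suitable networks. On rook's graphs, a safe rule beats self-projection on every profile that is neither tied nor unanimous (Proposition 2). At degree $n^{1/2+o(1)}$, a safe rule can be almost perfectly accurate outside close races (Theorem 2). In Section 5 we show that, on sparse networks of odd order, Condorcet winners admit no safe rule at all.

## 2 Preliminaries

A network is a finite simple graph $G=\langle V,E\rangle$ with $n$ agents. The *view* of agent $i$ consists of $i$ and its neighbors. A coloring is a vector $x\in\{0,1\}^V$, where $1$ is blue and $0$ is red, and $|x|$ is the number of blue agents. It is *tied* if $|x|=n/2$.

Let $\rho=\rho(G)$ be the proportion of ordered pairs $(j,j')\in V^2$ at distance at most two, including those with $j=j'$. These are exactly the pairs that lie in a common view. If $G$ has maximum degree $d$, then
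$$1/n\le\rho\le(d^2+1)/n .$$

**Definition 1 (forecast rule).** A *forecast rule* on $G$ is a family of functions $b_i:\{0,1\}^V\to[0,1]$, $i\in V$, such that $b_i$ depends only on the colors in the view of $i$. The rule is *definite* if all its values are $0$ or $1$. We write $B(x)=\sum_i b_i(x)$.

One can read $b_i$ as agent $i$'s confidence that blue is the majority, or as the probability that it guesses blue. In the second reading, $B$ is the expected number of blue guesses. Self-projection is the rule $b_i(x)=x_i$.

**Definition 2 (accuracy and gain).** Let $x$ be untied. The *accuracy* $\operatorname{acc}(x)$ is $B(x)/n$ if blue is the majority and $1-B(x)/n$ otherwise. Let $\operatorname{share}(x)$ be the proportion of agents holding the majority color, which is the accuracy of self-projection. The *gain* of the rule is
$$\max_{x\text{ untied}}\big(\operatorname{acc}(x)-\operatorname{share}(x)\big).$$

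**Definition 3 (illusions).** A rule is *illusion-proof* if $\operatorname{acc}(x)>1/2$ for every untied $x$. For an integer $m\ge1$, a coloring is an *illusion of depth $m$* if
$$\operatorname{share}(x)\ge\tfrac12+\tfrac mn\qquad\text{and}\qquad\operatorname{acc}(x)\le\tfrac12-\tfrac mn .$$

For a definite rule, an illusion of depth $m$ means that at least $n/2+m$ agents name a color held by at most $n/2-m$ agents. This extends the Majority-majority illusion of [2] to arbitrary rules.

**Remark 1.** The functions $b_i$ may differ between agents and may depend on the whole graph. Any procedure with $r$ rounds of communication is a forecast rule on the graph that joins agents at distance at most $r$. This includes $r$ steps of majority dynamics, averaging or Bayesian updating.

For $F:\{0,1\}^V\to\mathbb R$, let $\partial_jF(x)$ be the value of $F$ with $j$ made blue minus its value with $j$ made red. Note that $\partial_jB$ depends only on the colors of the other agents within distance two of $j$.

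## 3 Forecasts in Arbitrary Networks

We begin with a case in which counting suffices.

**Proposition 1.** *Let $n$ be odd, and suppose that every agent has at most $(n-1)/2$ other agents within distance two. Then every definite illusion-proof rule satisfies $B(x)=|x|$ for all $x$.*

*Proof.* Fix $j$ and $x$. Recolor the agents at distance more than two from $j$ so that exactly $(n-1)/2$ agents other than $j$ are blue. This leaves $\partial_jB$ unchanged and makes $j$ pivotal. Hence $\partial_jB(x)>0$, and by integrality $\partial_jB(x)\ge1$. Every path of $n$ single changes from the all-red to the all-blue coloring thus raises $B$ by at least $n$. Since $0\le B\le n$, it starts at $0$ and each step raises $B$ by exactly one. ∎

This argument gives no bound on the gain once agents can hedge, or once small mistakes in close races are tolerated. For the general case we show that a sum of local functions that is nearly constant on one level of the cube is nearly linear on the whole cube.

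We need to compare two nearby levels. For a set $R$, let $\mathbb E_\ell$ denote expectation over uniformly random colorings of $R$ with exactly $\ell$ blue agents. The next lemma is proved in Appendix A.

**Lemma 1.** *Let $p\ge1$ and $u\ge0$ be integers with $\ell-p\ge n/4$, $|R|-\ell-p\ge n/4$, $u\le n/100$ and $10u\sqrt p\le n$. If $\Phi:\{0,1\}^R\to\mathbb R$ depends on at most $p$ coordinates, then*
$$|\mathbb E_{\ell-u}\Phi-\mathbb E_\ell\Phi|\le\frac{30u\sqrt p}{n}\,\big(\mathbb E_\ell\Phi^2\big)^{1/2}.$$

**Lemma 2.** *Let $\Gamma$ be a graph on a set $V$ of $n$ agents whose closed neighborhoods $\Gamma[j]$ have size at most $D$. Let $F:\{0,1\}^V\to\mathbb R$ be such that each $\partial_jF$ depends only on the colors in $\Gamma[j]\setminus\{j\}$. Fix an integer $k\in[n/3,2n/3]$, and let $K$ be the difference between the largest and smallest values of $F$ on the level $|x|=k$. Let $t$ be a positive integer with*
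$$100\,tD\min\{D,\sqrt t\}\le n. \tag{1}$$
*Then there is a real number $c$ such that, for every coloring $x$:*

*(a) $\big|\sum_{j\in J}\partial_jF(x)-c|J|\big|\le3K$ for every independent set $J$ of $\Gamma$ with $|J|\le t$;*

*(b) $\big|F(x)-F(0)-c|x|\big|\le4Kn/t$.*

*Proof.* By (1), $tD\le n/100$. Take independent sets $J,J'$ of the same size $u\le t$ and arbitrary colorings $x,x'$. Put
$$S=\sum_{j\in J}\partial_jF(x),\qquad S'=\sum_{j\in J'}\partial_jF(x').$$
The main step is to prove that $|S-S'|\le3K$.

*Moving to level $k$.* Let $U=\Gamma[J]\cup\Gamma[J']$ and $L=|U|\le2tD\le n/50$. Give each $v\in U$ its own partner $v^*\notin U$, and let $R$ be the set of the remaining $n-2L$ agents. For $y\in\{0,1\}^U$ and $w\in\{0,1\}^R$, let $(y,w)$ be the coloring in which each partner $v^*$ gets the color opposite to $y_v$. It has $L+|w|$ blue agents, whatever $y$ is. Put $\ell=k-L$.

Let $y$ agree with $x$ on $U$, except that $J$ is red. Define $y'$ in the same way from $x'$ and $J'$, and put
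$$\Psi(w)=F(y,w)-F(y',w).$$
If $|w|=\ell$, both colorings lie on level $k$, so
$$|\Psi(w)|\le K. \tag{2}$$
Now let $|w|=\ell-u$. Turning $J$ blue in $(y,w)$, with all other agents unchanged, leads to level $k$. Because $J$ is independent, this adds exactly $S$ to $F$. The same holds for $J'$ and $(y',w)$, with $S'$. Hence
$$|\Psi(w)+S-S'|\le K. \tag{3}$$
There are two cases.

*Case 1: $D\le\sqrt t$.* The function $\Psi$ is a signed sum of at most $2L$ derivatives of $F$. It therefore depends on at most $2LD\le4tD^2\le n/25$ coordinates of $w$. Since $|R|-\ell\ge n/3-n/50>n/25$, there are colorings of $R$ of weights $\ell$ and $\ell-u$ that are red on all these coordinates. The function $\Psi$ has the same value on both, so (2) and (3) give $|S-S'|\le2K$.

*Case 2: $D>\sqrt t$.* For $\theta\in(0,1)$, let $(\xi_v)_{v\in U}$ be independent bits of mean $\theta$. Let $Y_v=y_v$ if $\xi_v=1$, and $Y_v=y'_v$ otherwise. Define
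$$\Phi_{v,\theta}(w)=\mathbb E[F(Y,w)\mid\xi_v=1]-\mathbb E[F(Y,w)\mid\xi_v=0].$$
Differentiating $\mathbb E F(Y,w)$ in $\theta$ gives
$$\Psi(w)=\int_0^1\sum_{v\in U}\Phi_{v,\theta}(w)\,d\theta .$$
Changing $\xi_v$ recolors at most $v$ and $v^*$, so $\Phi_{v,\theta}$ depends on at most $2D$ coordinates of $w$.

If $|w|=\ell$, then $(Y,w)$ always lies on level $k$. Bessel's inequality for the orthonormal variables $(\xi_v-\theta)/\sqrt{\theta(1-\theta)}$ then gives
$$\theta(1-\theta)\sum_{v\in U}\Phi_{v,\theta}(w)^2\le\operatorname{Var}F(Y,w)\le K^2/4 .$$

Lemma 1 applies with $p=2D$: both $\ell-p$ and $|R|-\ell-p$ are at least $n/3-n/25>n/4$, and the conditions on $u$ follow from $tD\le n/100$. Together with Cauchy–Schwarz over $v$, it yields
$$|\mathbb E_{\ell-u}\Psi-\mathbb E_\ell\Psi|
\le\frac{30t\sqrt{2D}}{n}\,\sqrt L\int_0^1\frac{K\,d\theta}{2\sqrt{\theta(1-\theta)}}
\le\frac{30\pi\,t^{3/2}D}{n}\,K\le K,$$
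where the last step uses (1). Averaging (2) and (3) over $w$ now gives $|S-S'|\le3K$.

*Conclusion.* Fix an independent set $J_0$ of size $t$, which exists because $tD\le n$. Let $c$ be the mean of $\partial_jF(0)$ over $j\in J_0$. Taking $x'=0$ and averaging $|S-S'|\le 3K$ over all $u$-element subsets $J'$ of $J_0$ proves (a).

For (b), partition the blue agents of $x$ greedily into at most $D$ independent sets. Cut these into pieces of size at most $t$, using at most $n/t+D\le1.01\,n/t$ pieces. Starting from the all-red coloring, turn the pieces blue one at a time and apply (a) to each. ∎

We can now prove the impossibility theorem. A few agents may be close to many others, so we first freeze their colors.

**Theorem 1.** *Let $G$ be any network, and consider any forecast rule on $G$ with gain at least $\varepsilon>0$. The rule has an illusion of depth $m$ for every positive integer*
$$m\le10^{-6}\max\left\{\frac{\varepsilon^{5/3}}{\rho^{2/3}},\ \frac{\varepsilon^3}{\rho^2n}\right\}. \tag{4}$$

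*Proof.* Necessarily $\varepsilon<1/2$. Exchanging the names of the colors if needed, fix a coloring $x^*$ with
$$|x^*|>n/2\qquad\text{and}\qquad B(x^*)\ge|x^*|+\varepsilon n .$$
Suppose for contradiction that there is no illusion of depth $m$.

*Freezing the hubs.* Let $D=\lfloor4\rho n/\varepsilon\rfloor$. Call an agent a *hub* if more than $D$ agents, itself included, are within distance two of it. By Markov's inequality there are at most $\varepsilon n/4$ hubs. From now on all colorings agree with $x^*$ on the hubs.

Let $F$ be $B$ as a function of the colors of the other $n'\ge(1-\varepsilon/4)n\ge7n/8$ agents. Let $\Gamma$ join two of these agents if their distance in $G$ is at most two. Put $t=\lceil200m/\varepsilon\rceil$, so that $400m\le t\le201m/\varepsilon$.

If the first term in (4) is the larger, then $100t^{3/2}D\le n/3$. If the second is, then $100tD^2\le n/3$. So (1) holds with $n'$ in place of $n$.

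Let $k$ be the number of blue non-hubs that makes the total number of blue agents $\lfloor n/2\rfloor$. Then $3n/8-1/2\le k\le n/2$, and so $k\in[n'/3,2n'/3]$. Let $K$ and $c$ be as in Lemma 2, and put $\kappa=K/t$. Since $B$ takes values in $[0,n]$, part (b) with all non-hubs blue gives
$$c\le n/n'+4\kappa\le8/7+4\kappa. \tag{5}$$

*The middle level is nearly flat.* Let $z$ have $\lfloor n/2\rfloor$ blue agents. Each color class of non-hubs has at least $n'/3\ge tD$ members, so each contains an independent set of size $t$. By (a) and (5), the mean of $\partial_jF(z)$ on either set is at most
$$\lambda=8/7+7\kappa .$$

From the blue set, take the $m$ agents with the smallest derivatives and turn them red. The result has at most $n/2-m$ blue agents and is not an illusion of depth $m$, so its value of $B$ is below $n/2+m$. Similarly, turn blue the $m+1$ agents of the red set with the smallest derivatives. The resulting value of $B$ is above $n/2-m$. Therefore
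$$n/2-m-(m+1)\lambda<B(z)<n/2+m+m\lambda. \tag{6}$$
This holds for every such $z$, so
$$\kappa t=K\le2m+3m\lambda=\tfrac{38}7m+21m\kappa .$$
As $t\ge400m$, we obtain $\kappa\le6m/t\le0.03\varepsilon$. Substituting into (5) and (6) gives
$$c\le1+0.41\varepsilon\qquad\text{and}\qquad B(z)<n/2+3m .$$

*The gain is small.* Apply (b) to both $x^*$ and $z$. Since $0<|x^*|-\lfloor n/2\rfloor\le n$,
$$B(x^*)\le B(z)+c\big(|x^*|-\lfloor n/2\rfloor\big)+8\kappa n\le|x^*|+4m+0.65\,\varepsilon n .$$
Finally, $4m\le\varepsilon t/50\le\varepsilon n/50$. Hence $B(x^*)<|x^*|+\varepsilon n$, a contradiction. ∎

Taking $m=1$ gives the first part of the next corollary. The second follows from $\rho\le(d^2+1)/n$.

**Corollary 1.** *(i) Every illusion-proof rule has gain less than $4000\rho^{2/5}$. In particular, its gain is $o(1)$ on networks of maximum degree $o(\sqrt n)$.*

*(ii) On a network of maximum degree $d$, a rule with gain at least $\varepsilon>0$ has an illusion of every positive integer depth up to $10^{-6}\varepsilon^3n/(d^2+1)^2$.*

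**Example 1.** Suppose that no agent is isolated and that a fixed proportion $\alpha>0$ of the agents have degree at least three. Let agents follow the majority of their neighbors, forecasting $1/2$ on a tie. Color agents blue independently with probability $3/4$. Then $\mathbb Eb_i=3/4$ for degrees one and two, and $\mathbb Eb_i\ge27/32$ for larger degrees. Blue is the majority with probability at least $1-e^{-n/8}$, so the gain is at least $\alpha/16$ for large $n$.

If $\rho\to0$, Theorem 1 thus gives, for large $n$, a coloring in which the agents under strict majority illusion outnumber those who see the true majority. When all degrees are odd, this is a Majority-majority illusion in the strict sense of [2].

## 4 Forecasts in Specific Network Classes

We now show that the degree bound in Corollary 1(i) has the right order. In this section we use signs. Put $\sigma_i=2x_i-1$ and $g_i=2b_i-1\in[-1,1]$, and let $s$ and $\bar g$ be their averages over $V$. Then
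$$\operatorname{share}(x)=\frac{1+|s|}2,\qquad\operatorname{acc}(x)=\frac{1+\operatorname{sign}(s)\,\bar g}2 .$$
Both constructions arrange that $\bar g$ is *exactly* $s$ times a positive quantity. The rule is then illusion-proof however close the race is.

### 4.1 Rook's Graphs

In the rook's graph, $n=r^2$ agents form an $r\times r$ array, and each is adjacent to the others in its row and column. The degree is $2\sqrt n-2$.

**Proposition 2.** *For $r\ge5$, the rook's graph has an illusion-proof rule with gain at least $1/20$. This rule is strictly more accurate than self-projection on every coloring that is neither tied nor unanimous.*

*Proof.* An agent whose row and column have mean signs $u$ and $v$ forecasts
$$g=u+v-\tfrac12\big(|u|v+|v|u\big).$$
This equals $u+v$ if $uv\le0$, and $\pm\big(1-(1-|u|)(1-|v|)\big)$ otherwise, so $|g|\le1$. (It is the rule for combining certainty factors in [14].)

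For a uniformly random agent, $u$ and $v$ are independent and both have mean $s$. Hence
$$\bar g=s\Big(2-\tfrac12\big(\mathbb E|u|+\mathbb E|v|\big)\Big).$$
The functions $s$, $u-s$ and $v-s$ are mutually orthogonal projections of $\sigma$, so $\mathbb Eu^2+\mathbb Ev^2\le1+s^2$. By Cauchy–Schwarz,
$$\operatorname{acc}(x)-\operatorname{share}(x)\ge\frac{|s|}2\Big(1-\sqrt{(1+s^2)/2}\Big).$$
The right side is positive for $0<|s|<1$. It exceeds $1/20$ for $|s|\in[0.5,0.6]$, and some coloring falls in this range when $n\ge25$. ∎

### 4.2 Networks with Almost Perfect Forecasts

To reach accuracy close to one, we would like $\bar g\approx s\cdot(1/|s|)$. We estimate the factor $1/|s|$ from small samples, called *probes*, and multiply it by the sign of an independently chosen agent. The difficulty is that each individual forecast must stay in $[-1,1]$ on every coloring. We therefore need views that cover all pairs of a probe and an agent, and such that the probes inside each view estimate that view's own mean.

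Let $q$ be a prime power, let $h\ge2$, and put $k=h-1$. Let $X=\mathbb F_q^{2h}$ and $\Omega=X^k$. For $f:\Omega\to[-1,1]$, $y\in\Omega$ and $a\in X$, define the probe mean
$$\mu(y,a)=q^{-k}\sum_{\lambda\in\mathbb F_q^k}f(y_1+\lambda_1a,\dots,y_k+\lambda_ka).$$

**Lemma 3.** *Let $A$ be a subspace of $X$, let $W$ be a coset of $A^k$ in $\Omega$, and let $f_W$ be the mean of $f$ on $W$. For independent uniform $y\in W$ and $a\in A$,*
$$\mathbb E\big(\mu(y,a)-f_W\big)^2\le1/q .$$

*Proof.* Translate $W$ to $A^k$ and expand $f$ in the characters of this group. They have the form $\psi(\ell_1(y_1)+\dots+\ell_k(y_k))$, where $\psi$ is a fixed nontrivial additive character of $\mathbb F_q$ and the $\ell_i$ are linear functionals on $A$. Averaging over $\lambda$ preserves a character if all $\ell_i(a)$ vanish, and annihilates it otherwise. A nontrivial character is therefore preserved with probability at most $1/q$ over $a$. Parseval's identity completes the proof. ∎

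**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $0<\varepsilon\le1/2$, there is a network on $n$ agents of maximum degree at most*
$$\sqrt n\;\varepsilon^{-C}\exp\!\Big(C\sqrt{\ln n\,\ln(1/\varepsilon)}\Big)$$
*with an illusion-proof forecast rule such that $\operatorname{acc}(x)\ge1-\varepsilon$ whenever $\operatorname{share}(x)\ge1/2+\varepsilon$.*

*Proof.* Let $q$ be the least power of two with $q\ge4\varepsilon^{-6}$, so that $256\le q\le\varepsilon^{-9}$. Let $h\ge2$ be least with $|\Omega|=q^{2h(h-1)}\ge n$.

Fix a map $\pi:\Omega\to V$ whose fibers have size $\lfloor|\Omega|/n\rfloor$ or $\lceil|\Omega|/n\rceil$. Given a coloring, define
$$f(z)=\sigma_{\pi(z)}\,\frac{\lfloor|\Omega|/n\rfloor}{|\pi^{-1}(\pi(z))|}.$$
Then $|f|\le1$. The mean of $f$ is $\theta s$, where $\theta=n\lfloor|\Omega|/n\rfloor/|\Omega|\in[1/2,1]$.

Put $\varphi(u)=1/\max\{|u|,\varepsilon\}$. This function is positive, is at most $1/\varepsilon$, is $\varepsilon^{-2}$-Lipschitz, and satisfies $|u|\varphi(u)\le1$. In the setting of Lemma 3 we therefore have
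$$\big|\mathbb E\varphi(\mu(y,a))-\varphi(f_W)\big|\le\varepsilon^{-2}q^{-1/2}\le\varepsilon/2. \tag{7}$$

*Cells.* A *cell* is a coset of $A^k$ in $\Omega$, where $A$ is an $h$-dimensional subspace of $X$. Consider the following experiment.

1. Choose $y,z\in\Omega$ and $a\in X$ independently and uniformly.
2. Choose $A$ uniformly among the $h$-dimensional subspaces that contain the $h$ vectors $a,z_1-y_1,\dots,z_k-y_k$.
3. Output the cell $W=y+A^k$.

For each cell define
$$H_W=\mathbb E\big[\varphi(\mu(y,a))\,f(z)\;\big|\;W\big].$$
Given $W$, both $z$ and the whole probe lie in $W$. So $H_W$ depends only on the colors of the agents in $\pi(W)$.

The experiment is invariant under translations of $\Omega$ and under $GL(X)$, acting on $a$ and on all $k$ coordinates at once. The group generated by these maps is transitive on cells, so $W$ is uniformly distributed. Since $z$ is independent of $(y,a)$, the average over all cells is
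$$\operatorname{avg}_W H_W=Q\,\theta s,\qquad\text{where }Q=\mathbb E\varphi(\mu(y,a))>0. \tag{8}$$

*Each $H_W$ is bounded.* Let $I$ be the event that the $h$ vectors in step 2 are linearly independent. For $h$ independent uniform vectors in a space of dimension at least $h$, linear dependence has probability at most $\sum_{i=0}^{h-1}q^{i-h}\le2/q$. By the invariance above, $\Pr(I\mid W)=\Pr(I)\ge1-2/q$.

On the event $I$, the triple $(y,a,z)$ determines $W$. Given $W$ and $I$, it is therefore uniform among the triples in $W\times A\times W$ that satisfy $I$. Under the uniform law on all of $W\times A\times W$, the event $I$ also has probability at least $1-2/q$. So the law of $(y,a,z)$ given $W$ is within total variation distance $2/q$ of this uniform law. Using (7),
$$|H_W|\le|f_W|\big(\varphi(f_W)+\varepsilon/2\big)+\frac4{q\varepsilon}\le1+\varepsilon. \tag{9}$$

*The network and the rule.* The number $M$ of $h$-dimensional subspaces of $X$ satisfies $q^{h^2}\le M\le4q^{h^2}$. Each cell has $q^{hk}=\sqrt{|\Omega|}$ points. The number of cells is thus
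$$N=Mq^{hk}\ge q^h|\Omega|\ge2n/\varepsilon .$$
Distribute the cells as evenly as possible among the agents. Join agent $i$ to every other agent in $\pi(W)$, for each cell $W$ assigned to $i$. Let
$$g_i=\frac1{(1+\varepsilon)\lceil N/n\rceil}\sum_{W\text{ assigned to }i}H_W .$$
By (9) this is a forecast rule. By (8),
$$\bar g=\frac{N}{n\lceil N/n\rceil}\cdot\frac{Q\theta}{1+\varepsilon}\cdot s ,$$
so the rule is illusion-proof.

If $\operatorname{share}(x)\ge1/2+\varepsilon$, then $\theta|s|\ge\varepsilon$. Applying (7) with $A=X$ gives $Q\theta|s|\ge1-\varepsilon/2$. Hence
$$|\bar g|\ge\frac{(1-\varepsilon/2)^2}{1+\varepsilon}\ge1-2\varepsilon ,$$
which means that $\operatorname{acc}(x)\ge1-\varepsilon$.

*The degree.* An agent's own cells contribute at most $\lceil N/n\rceil q^{hk}\le2M|\Omega|/n$ edges. Each point of $\Omega$ lies in $M$ cells, so other agents' cells contribute at most $\lceil|\Omega|/n\rceil M\le2M|\Omega|/n$ more.

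Minimality of $h$ gives $q^{2(h-1)(h-2)}<n$. Therefore $|\Omega|/n\le q^{4h-4}$ and $q^{h^2}\le\sqrt n\,q^{3h-2}$. The degree is then at most
$$16\sqrt n\,q^{7h-6}\le\sqrt n\,q^{7h}.$$
Since $h\le2+\sqrt{\ln n/(2\ln q)}$ and $q\le\varepsilon^{-9}$, the stated bound follows. ∎

Taking $\varepsilon=1/\ln n$ and combining with Corollary 1 gives the threshold.

**Corollary 2.** *Consider colorings whose majority has share at least $1/2+\delta$, for a fixed $\delta>0$. On every network of maximum degree $o(\sqrt n)$, every illusion-proof rule has accuracy at most $\operatorname{share}(x)+o(1)$ on all of them. On some networks of maximum degree $n^{1/2+o(1)}$, some illusion-proof rule has accuracy $1-o(1)$ on all of them.*

## 5 Generalizations to Other Voting Rules

Illusions are defined in [2] for arbitrary voting rules, and the same can be done for forecasts. Let opinions be rankings of at least three candidates. Each agent outputs a probability distribution over the candidates that depends only on its view. Call the forecasts illusion-proof if, whenever there is a unique winner, that candidate has strictly the largest total forecast.

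Every scoring rule, such as plurality or Borda, has illusion-proof forecasts: each agent reports the scores on its own ballot, shifted to be nonnegative and normalized. Condorcet winners behave differently.

**Proposition 3.** *Let $n$ be odd, and suppose that every agent has fewer than $n/6$ agents within distance two, itself included. For any forecasts, there is a profile with a Condorcet winner whose total forecast is at most that of another candidate.*

*Proof.* Suppose not. We use only rankings with three fixed candidates $a,b,c$ in the top three places. Pick three agents, and let $U$ be the set of agents within distance two of any of them, so that $|U|<n/2$. Fix the rankings of the other members of $U$.

Switch the three agents from $cba,acb,bac$ to $abc,bca,cab$. This changes the total forecasts for $a,b,c$ by amounts $\delta_a,\delta_b,\delta_c$ that do not depend on the rankings outside $U$. It also raises by one the number of agents preferring $a$ to $b$, and likewise $b$ to $c$, and $c$ to $a$.

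Give the more than $n/2$ agents outside $U$ the rankings $abc$ or $bac$, so that exactly $(n-1)/2$ agents prefer $a$ to $b$ before the switch. The Condorcet winner is then $b$ before the switch and $a$ after it. Hence $\delta_a>\delta_b$. By cyclic symmetry, also $\delta_b>\delta_c$ and $\delta_c>\delta_a$, a contradiction. ∎

## 6 Conclusion and Outlook

**Conclusions.** On networks where few pairs of agents are within distance two, better reasoning does not remove majority illusions. Any rule that improves appreciably on self-projection is exposed to them. With fractional forecasts, suitable networks overcome this from degree about $\sqrt n$ onward. Table 1 summarizes the results.

| Networks | Illusion-proof rules | Reference |
|---|---|---|
| All networks | gain below $4000\rho^{2/5}$ | Corollary 1 |
| All of maximum degree $o(\sqrt n)$ | gain $o(1)$ | Corollary 1 |
| Rook's graphs, degree $2\sqrt n-2$, $n\ge25$ | gain at least $1/20$ is attained | Proposition 2 |
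| Some of degree $n^{1/2+o(1)}$ | accuracy $1-o(1)$ is attained at any fixed lead | Theorem 2 |

*Table 1. The upper bounds cover definite and fractional forecasts. The constructions use fractional forecasts.*

**Future work.** Our constructions guarantee that the average forecast, or equivalently the expected number of correct guesses, is on the right side. They do not guarantee this for every realization of random guesses. Whether a *definite* illusion-proof rule can have constant gain at degree $o(n)$ remains open. We also do not know whether degree $O_\varepsilon(\sqrt n)$ suffices in Theorem 2, or where the threshold lies for Erdős–Rényi networks. Finally, the constants in Theorem 1 are not optimized, and it would be useful to find the exact trade-off between gain, degree and depth.

## Appendix A: Proof of Lemma 1

Fix $p$ coordinates that include those on which $\Phi$ depends, and let $r=|R|$. On level $\ell$, a given pattern on these coordinates with $j$ blue agents has probability $\binom{r-p}{\ell-j}/\binom r\ell$, which is positive. Let $\Lambda(j)$ be its probability on level $\ell-u$ divided by its probability on level $\ell$. For $0\le j<p$,
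$$\frac{\Lambda(j+1)}{\Lambda(j)}=\frac{\ell-j-u}{\ell-j}\cdot\frac{r-p-\ell+j+1}{r-p-\ell+j+1+u}.$$
Both factors lie in $[1-4u/n,\,1]$, and $4u/n\le0.04$. So $\ln\Lambda$, interpolated linearly, is $(10u/n)$-Lipschitz.

Let $T$ be the number of blue agents among the $p$ coordinates on level $\ell$. Put
$$Z=|T-\mathbb ET|/\sqrt p,\qquad\beta=10u\sqrt p/n\le1,\qquad\Lambda_0=\Lambda(\mathbb ET).$$
Then $\Lambda_0e^{-\beta Z}\le\Lambda(T)\le\Lambda_0e^{\beta Z}$.

The hypergeometric variable $T$ has variance at most $p/4$, so $\mathbb EZ\le1/2$. Since $\mathbb E\Lambda(T)=1$, Jensen's inequality gives $\Lambda_0\le e^{1/2}$.

Hoeffding's bound for sampling without replacement [15] states that $\mathbb Ee^{\tau(T-\mathbb ET)}\le e^{\tau^2p/8}$ for every real $\tau$. Thus $\mathbb Ee^{2Z}\le2e^{1/2}$. By convexity, $e^{\beta Z}-1\le\beta(e^Z-1)$, and so
$$\operatorname{Var}\Lambda(T)\le\mathbb E\big(\Lambda(T)-\Lambda_0\big)^2\le e\beta^2\,\mathbb Ee^{2Z}\le9\beta^2 .$$
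Finally, $\mathbb E_{\ell-u}\Phi-\mathbb E_\ell\Phi=\mathbb E_\ell[(\Lambda(T)-1)\Phi]$, and Cauchy–Schwarz gives the claim. ∎
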